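# Classical solutions for penalized robust utility maximization with general concave utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust utility maximization when the market chooses drift and covariance at a convex cost. For compact control sets and locally Lipschitz utilities on the real line, Guo, Langrené, Loeper and Ning characterized the value of this game as a viscosity solution of a degenerate Hamilton–Jacobi–Bellman–Isaacs equation. We prove that at positive wealth there are only two possibilities: either holding cash is optimal, or the value is a classical solution at every wealth below satiation. In the second case its second derivative in wealth is locally Lipschitz, and an explicit example shows that a third derivative need not exist. Both control sets may be unbounded. The utility may have kinks and linear pieces and may be unbounded below. We also prove that the game has a value and satisfies the Dynamic Programming Principle. Under a sublinear power bound on the utility we obtain strict concavity and uniqueness.

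AMS subject classifications: 49N70, 49N60, 49L20, 35K65, 91G10

## 1 Introduction

In the continuous-time investment problem of Merton (1969), the optimal allocation is computed from the ratio $-v_x/(xv_{xx})$, where $v$ is the value function. This requires $v$ to be twice differentiable and strictly concave. For power and logarithmic utility both properties follow from scaling. For other utilities they do not follow directly from parabolic theory, because the investor can switch off the noise by holding cash.

When the model is known and the portfolio is constrained to a cone, the Legendre transform makes the Bellman equation linear. Bian, Miao and Zheng (2011) used this to construct classical solutions for nonsmooth utilities, and theirs is the regularity theorem closest to ours. Bian and Zheng (2012) allowed satiation, and Federico, Gassiat and Gozzi (2015) treated running utility of wealth through a semilinear dual equation. For other constraints, Zariphopoulou (1994) proved smoothness in a stationary problem. Kilianová and Ševčovič (2013) did so for smooth utilities and fully invested portfolios, where the equation is uniformly parabolic.

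Under drift and volatility uncertainty, solutions are known for special utilities (Tevzadze, Toronjadze and Uzunashvili, 2013; Neufeld and Nutz, 2018). General utilities are covered by the duality theories of Bartl, Kupper and Neufeld (2021) and Criens and Niemann (2023). Kim and Wong (2026) construct saddle points for a broad class of problems with a compact uncertainty set, in which the worst model has constant coefficients.

Guo, Langrené, Loeper and Ning (2019) let the market pay a convex penalty for its choice of parameters. The worst model then depends in general on time and wealth, and the dual equation is fully nonlinear. Building on Fleming and Souganidis (1989), they treat the problem as a zero-sum stochastic differential game. Their main theorems give the Dynamic Programming Principle (DPP) and identify the value as the unique viscosity solution of a Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation. These theorems assume compact control sets and a utility that is locally Lipschitz on $\mathbb R$, which excludes logarithmic and power utility. The regularity obtained is local Lipschitz continuity in wealth and Hölder continuity in time.

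We improve these results in three ways. First, the value is a classical solution, with the best possible regularity in wealth, although neither the utility nor the penalty is assumed smooth. To our knowledge this is new for general convex constraints even without model uncertainty. Second, both players may have unbounded control sets, and drift and covariance may be penalized jointly. Third, the value, the DPP and uniqueness are obtained without any condition on the utility near zero wealth. Unlike Guo et al., we consider only positive wealth, we assume that holding cash is allowed, and we do not discuss static games.

The proof rests on two interior bounds for the relative risk aversion of the value. The lower bound comes from a two-point maximum principle, a technique due to Kruzhkov (1966). Here the concavity of the dual Hamiltonian replaces the missing smoothness and boundedness of the coefficients. For the upper bound we use the coordinate $\log x-\log v_x$, a logarithmic form of the parametrization of monotone graphs by Minty (1962). In this coordinate the degeneracy disappears and Harnack's inequality applies to $-v_t$.

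Section 2 formulates the game and Section 3 describes its Hamiltonian. Section 4 gives the value and the DPP, and Section 5 gives regularity and uniqueness. Section 6 shows by examples that the results are sharp. The proofs are in the appendices.

## 2 Problem formulation

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. The market chooses $\theta=(b,\Sigma)\in\mathbb R^d\times\mathbb S^d_+$, where $b$ is the excess return and $\Sigma$ the covariance matrix. The investor chooses proportions $\alpha$ in a set $A\subset\mathbb R^d$. Wealth evolves as
$$dX_s=X_s\big(\alpha_s\cdot b_s\,ds+\alpha_s^\top\Sigma_s^{1/2}dW_s\big),\qquad X_t=x>0. \tag{1}$$
A constant interest rate $r$ is recovered by replacing $x$ with $xe^{r(T-t)}$. Given a utility $U$ and a penalty $F$, the payoff is
$$J(t,x;\alpha,\theta)=\mathbb E\Big[U(X_T)+\int_t^TF(\theta_s)\,ds\Big].$$
An expectation is read as $-\infty$ if the negative part is not integrable. We write $\Theta=\{F<\infty\}$.

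### 2.1 Robust value functions

**Definition 1.** An admissible control of the investor (resp. market) is a progressively measurable process with values in $A$ (resp. $\Theta$), almost every path of which is bounded. The sets of such controls are $\mathcal A$ and $\mathcal B$.

**Definition 2.** A strategy of the investor is a map $\Gamma:\mathcal B\to\mathcal A$ such that, whenever two controls agree $ds\otimes d\mathbb P$-a.e. up to a stopping time, so do their images. Strategies $\Delta:\mathcal A\to\mathcal B$ of the market are defined in the same way.

This is the definition of Buckdahn and Li (2008). The upper and lower values are
$$\bar v(t,x)=\sup_\Gamma\inf_{\theta\in\mathcal B}J(t,x;\Gamma(\theta),\theta),\qquad 
\underline v(t,x)=\inf_\Delta\sup_{\alpha\in\mathcal A}J(t,x;\alpha,\Delta(\alpha)). \tag{2}$$

### 2.2 Assumptions

The following assumptions are in force throughout.

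**Assumption 1.** The set $A$ is closed and convex, and $0\in A$.

**Assumption 2.** The function $U:(0,\infty)\to\mathbb R$ is concave, nondecreasing and not constant. It satisfies $U(x)\le C(1+x^\gamma)$ for some $\gamma\in(0,1]$, where $\gamma<1$ if $A$ is unbounded.

**Assumption 3.** The function $F:\mathbb R^d\times\mathbb S^d_+\to[0,\infty]$ is convex, has compact sublevel sets, and $\min F=0$. There is $\kappa>0$ such that each $(b,\Sigma)$ admits $\Sigma'\ge\kappa I$ with $F(b,\Sigma')\le F(b,\Sigma)$.

Every concave function satisfies the growth bound with $\gamma=1$, so there is no growth condition when $A$ is bounded. Assumption 3 allows singular covariance matrices. After subtracting a constant, it holds under the assumptions of Guo et al., where the drift is fixed and $F$ has an interior, hence positive definite, minimizer. It also holds for $|b-b_0|^2+\|\Sigma-\Sigma_0\|^2$ on the whole space when $\Sigma_0>0$. A further example is the penalty that is zero on a compact convex set of nondegenerate models and infinite elsewhere.

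The satiation level is
$$\bar x=\sup\{x:U(x)<U(\infty)\}\in(0,\infty].$$
It is infinite when $U$ is strictly increasing. The following condition, which is not a standing assumption, decides whether investing is worthwhile.

**(N)** For every $(b,\Sigma)$ with $F(b,\Sigma)=0$ there is $a\in A$ with $a\cdot b>0$.

## 3 The Hamiltonian of the game

Define
$$f(a,\theta;p,q)=F(\theta)+p\,a\cdot b-\tfrac q2\,a^\top\Sigma a,\qquad H(p,q)=\sup_{a\in A}\inf_{\theta\in\Theta}f(a,\theta;p,q). \tag{3}$$
The variables $p$ and $q$ stand for $xv_x$ and $-x^2v_{xx}$. For $p,q>0$ put
$$R=\frac qp,\qquad m=\frac{p^2}{q},\qquad G(p,m)=H(p,q).$$
Thus $R$ is the relative risk aversion. Where $G$ is differentiable, set
$$D=G_m/R^2,\qquad \beta=G_p+2RD,$$
so that $H_p=\beta$ and $H_q=-D$. The concavity statement below is a penalized form of the constraint duality of Cvitanić and Karatzas (1992).

**Proposition 1.** *For $p,q>0$ the function $f(\cdot,\cdot;p,q)$ has a saddle point on $A\times\Theta$. The function $G$ is concave, and nondecreasing in each variable. There are a constant $\Lambda$ and, for each compact $I\subset(0,\infty)$, constants $c_I,C_I>0$, such that the following hold almost everywhere.*

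*(i) We have*
$$G\le\Lambda m,\qquad R^2D\le\Lambda,\qquad \beta+G/p\le\Lambda\sqrt D. \tag{4}$$

*(ii) Under (N),*
$$(1+R)\,G\ge c_I,\qquad (1+R)^2D\ge c_I\qquad\text{for }p\in I. \tag{5}$$

*(iii) If $A$ is bounded, then*
$$G\le\Lambda p,\qquad\text{and}\qquad D\le C_I\ \text{ for }p\in I. \tag{6}$$

*For bounded $A$, a saddle point also exists when $q=0$, and $H$ is continuous on $(0,\infty)\times[0,\infty)$.*

*Proof.* See Appendix A.1. ∎

## 4 Existence of a value and dynamic programming principle

**Theorem 1.** *The game has a value $v=\underline v=\bar v$, which is finite and continuous on $[0,T]\times(0,\infty)$, and concave and nondecreasing in $x$. For every stopping time $\rho$ with values in $[t,T]$,*
$$v(t,x)=\sup_\Gamma\inf_\theta\mathbb E\Big[\int_t^\rho F(\theta_s)\,ds+v(\rho,X_\rho)\Big], \tag{7}$$
*and the same identity holds with $\inf_\Delta\sup_\alpha$. If (N) fails, then $v(t,x)=U(x)$ and holding cash is optimal.*

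*Proof.* See Appendix A.5. ∎

## 5 Classical solution of the HJBI equation

### 5.1 Regularity of the value function

The HJBI equation is
$$v_t+H(xv_x,-x^2v_{xx})=0,\qquad v(T,\cdot)=U. \tag{8}$$
For $x\ge\bar x$ we clearly have $v(t,x)=U(\infty)$. Our main result covers all other wealth levels.

**Theorem 2.** *Suppose that (N) holds, and let $\mathcal O=[0,T)\times(0,\bar x)$.*

*(i) The value $v$ belongs to $C^{1,2}(\mathcal O)$ and solves (8) at every point of $\mathcal O$. There $v_x>0$ and $v_t<0$, and the Hamiltonian has a saddle point.*

*(ii) Locally in $\mathcal O$, the functions $v_t$ and $v_{xx}$ are Lipschitz in $x$ and $\frac12$-Hölder in $t$.*

*(iii) If $\gamma<1$, then $v_{xx}<0$ on $\mathcal O$.*

*Proof.* See Appendix A.5. The key estimates are in Appendix A.3. ∎

Thus every kink of $U$ below $\bar x$ disappears immediately, and so does every linear piece when $\gamma<1$.

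### 5.2 Uniqueness

**Theorem 3.** *Suppose that (N) holds and $\gamma<1$. Then $v$ is the only continuous function $u$ on $[0,T]\times(0,\infty)$ that is a viscosity solution of (8) in $(0,T)\times(0,\bar x)$, equals $U$ at time $T$, and satisfies, for some $C$,*
$$U\le u\le\min\{U(\infty),\,C(1+x^\gamma)\},\qquad \lim_{x\downarrow0}\sup_tu(t,x)=U(0+)\in[-\infty,\infty). \tag{9}$$

*Proof.* See Appendix A.6. ∎

## 6 Analytical examples

In these examples $d=1$.

### 6.1 The regularity in wealth is optimal

Let $A=\mathbb R$. Let $F(b,\Sigma)=1-b$ if $b=\Sigma\in[\frac12,1]$, and $F=\infty$ otherwise. Assumption 3 and (N) hold, and
$$G(p,m)=\min_{1/2\le b\le1}\Big(1-b+\frac{bm}2\Big)=\min\Big\{\frac m2,\ \frac12+\frac m4\Big\}.$$
The relation $G=p$ is equivalent to $R=\mathcal R(p)$, where
$$\mathcal R(p)=\frac{p}{\max\{2p,\,4p-2\}}\in\Big(\frac14,\frac12\Big].$$
Let $P$ solve $P'=P(1-\mathcal R(P))$ on $\mathbb R$ with $P(0)=1$. Define $U$ by $xU'(x)=P(\log x)$ and $U(0+)=0$. Its relative risk aversion is $\mathcal R(P(\log x))$, and Assumption 2 holds with $\gamma=\frac34$. The function $U(xe^{T-t})$ satisfies (8) and (9), so it is the value by Theorem 3.

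The left and right derivatives of $\mathcal R\circ P$ at $0$ are $0$ and $-\frac14$. Hence, for every $t$, the value has no third derivative at $x=e^{t-T}$. In the single-model problem with cone constraints, by contrast, the solution is $C^\infty$ in wealth.

### 6.2 The satiation level must be excluded

Let $A=\mathbb R$, $\Theta=\{(1,1)\}$ and $U(x)=\min\{x,1\}$. Let $\Phi$ be the normal distribution function. A direct computation and Theorem 3 give
$$v(t,x)=\Phi\big(\Phi^{-1}(x)+\sqrt{T-t}\big),\qquad x<1,$$
which is the goal-reaching formula of Kulldorff (1993). For $t<T$ we have $v_{xx}\to-\infty$ as $x\uparrow1$.

### 6.3 The condition on the covariance cannot be dropped

Let $A=[0,1]$ and $\Theta=\{(1,0)\}$. Only the last condition of Assumption 3 fails. Here $v(t,x)=U(xe^{T-t})$, and every kink of $U$ persists.

## 7 Conclusion

Whenever investing is worthwhile, the value of the penalized game solves its HJBI equation classically below satiation, even for nonsmooth utilities and unbounded control sets. Its second derivative in wealth is locally Lipschitz and need not be differentiable everywhere. The argument uses a one-dimensional state and a time-independent penalty. It does not cover penalties such as $\|\Sigma\|^2$, whose only minimizer is singular.

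## A Appendices

### A.1 Proof of Proposition 1

By Assumption 3 there is $\theta_0=(b_0,\Sigma_0)$ with $F(\theta_0)=0$ and $\Sigma_0\ge\kappa I$. Fix $p,q>0$. The minimax theorem gives a saddle point $(\hat a,\hat\theta)$ of $f$ on the product of the compact convex sets $A\cap\{|a|\le n\}$ and $\{F\le n\}$. It satisfies
$$0\le F(\hat\theta)=f(0,\hat\theta)\le f(\hat a,\hat\theta)\le f(\hat a,\theta_0)\le p|b_0||\hat a|-\tfrac{\kappa q}{2}|\hat a|^2\le\frac{|b_0|^2}{2\kappa}\,m. \tag{10}$$
This bounds $|\hat a|$ and $F(\hat\theta)$ independently of $n$. For large $n$ both truncations are slack, so by concavity in $a$ and convexity in $\theta$ the pair is a saddle point on $A\times\Theta$.

Put $\hat D=\frac12\hat a^\top\hat\Sigma\hat a$ and $\delta=\hat a\cdot\hat b-2R\hat D$. The first-order condition for $\hat a$ is
$$a\cdot\hat b\le\delta+R\,a^\top\hat\Sigma\hat a\qquad(a\in A).$$
Taking $a=0$ gives $\delta\ge0$. Completing the square gives, for all $p',q'>0$,
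$$H(p',q')\le\sup_{a\in A}f(a,\hat\theta;p',q')\le F(\hat\theta)+\delta p'+R^2\hat D\,\frac{p'^2}{q'}, \tag{11}$$
with equality at $(p,q)$. Thus $G$ is touched from above at each point by an affine function with nonnegative coefficients. It is therefore concave and nondecreasing. At points of differentiability, $G_p=\delta$, $D=\hat D$ and $pG_p+mG_m\le G$. With (10), this gives the first two bounds in (4), and also $p\beta\le2G$.

Choose $\Sigma'\ge\kappa I$ with $F(\hat b,\Sigma')\le F(\hat\theta)$. Since $\hat\theta$ minimizes $f(\hat a,\cdot)$, we have $2\hat D\ge\hat a^\top\Sigma'\hat a\ge\kappa|\hat a|^2$. Now (10) yields $G\le p|b_0|(2\hat D/\kappa)^{1/2}$, which completes (4).

Assume (N). If $G(p,m)=0$, then $F(\hat\theta)=0$ and $f(\cdot,\hat\theta)\le0$ on $A$. A small multiple of the vector given by (N) contradicts this. Hence $G>0$, and concavity gives $G(p,m)\ge G(\min I,1)\min\{m,1\}$ for $p\in I$. As $m=p/R$, the first bound in (5) follows. The second then follows from the last bound in (4). These arguments bound $\hat D$ at every point, whether or not $G$ is differentiable there.

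Finally let $A$ be bounded and $q\ge0$. No truncation of $A$ is needed, and $F(\hat\theta)\le f(\hat a,\hat\theta)\le p|b_0|\max_A|a|$. So saddle points exist and, for $p\in I$, lie in a fixed compact set. This gives (6) and shows that $H$ is Lipschitz on $I\times[0,\infty)$. ∎

### A.2 Smooth approximations

In Appendices A.2–A.4 we assume (N) and use the time to maturity $\tau\in[0,\infty)$. We need three classical results.

**(E) Existence** (Evans–Krylov and Schauder theory; Krylov, 1987, Chapter 6). Let $\Psi(\zeta,P,M)$ be smooth on $\mathbb R^3$ and concave in $(P,M)$, with $\Psi_M\ge c>0$. Suppose that $\Psi(\cdot,0,0)$ and all derivatives of $\Psi$ of positive order are bounded. Then $g_\tau=\Psi(\zeta,g_\zeta,g_{\zeta\zeta})$, $g(0,\cdot)=0$, has a smooth solution that is bounded, with all its derivatives, on each strip $[0,T]\times\mathbb R$.

In the next two statements, $g$ is a smooth solution of $g_\tau=a_2g_{\zeta\zeta}+a_1g_\zeta$ on a rectangle $(\tau_1,\tau_2)\times\mathcal J$, where $C^{-1}\le a_2\le C$ and $|a_1|\le C$. We fix an interval $\mathcal J'\Subset\mathcal J$ and times $\tau_1<\tau'<\tau''<\tau_2$. The constant $C'$ depends only on $C$ and this geometry.

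**(H) Harnack's inequality** (Krylov and Safonov, 1980). If $g\ge0$, then $\sup_{\mathcal J'}g(\tau',\cdot)\le C'\inf_{[\tau'',\tau_2)\times\mathcal J'}g$.

**(K) Gradient estimate in one space variable** (Kruzhkov, 1966). On $[\tau',\tau_2)\times\mathcal J'$, the function $g$ is Lipschitz in $\zeta$ and $\frac12$-Hölder in $\tau$, with constant $C'\sup|g|$.

**Regular solutions.** Call a utility $U_n$ *regular* if it is smooth, $U_n'>0>U_n''$, and $xU_n'(x)$ is constant near $0$ and near $\infty$. Let $w^0(y)=\sup_x\{U_n(x)-xy\}$ and $\zeta=\log y$. The functions $p^0=-w^0_\zeta$ and $m^0=w^0_{\zeta\zeta}-w^0_\zeta$ are smooth, positive, and constant near $\zeta=\pm\infty$. Choose $L\ge n$ so large that $Q_n=[1/L,L]^2$ contains the range of $(p^0,m^0)$ and
$$4\Lambda/L<\min G(p^0,m^0).$$

Take the infimum of the affine functions in (11) over base points $(p,m)\in[1/(2L),2L]^2$. This is a concave, nondecreasing, Lipschitz function on $\mathbb R^2$. It equals $G$ on that square, and its slopes in $m$ have a positive lower bound by (5). Let $G_n$ be its mollification at scale $1/(2nL)$.

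At a point of $Q_n$, the mollification changes each argument by a factor within $1/(2n)$ of $1$. Hence $G/2\le G_n\le2\Lambda m$ on $Q_n$. Moreover (4)–(6) hold for $G_n$ on $Q_n$, with new constants independent of $n$. For the last bound in (4) this uses Jensen's inequality for the square root; the other bounds are linear in $G$ and its derivatives.

By (E), applied to $w-w^0$, there is a smooth solution of
$$w_\tau=G_n(p,m),\qquad p=-w_\zeta,\qquad m=w_{\zeta\zeta}-w_\zeta=y^2w_{yy},\qquad w(0,\cdot)=w^0.$$
Both $p$ and $h=w_\tau$ solve the linearized equation. Differentiating twice and using the concavity of $G_n$ shows that $w_{\zeta\zeta}$, and hence $m$, is a subsolution of it. The maximum principle gives $1/L\le p\le L$, $m\le L$, and
$$G_n(p,m)=h\ge\tfrac12\min G(p^0,m^0)>G_n(p,1/L).$$
So $m>1/L$, and $(p,m)$ stays in $Q_n$.

It follows that $y\mapsto x=-w_y=p/y$ is a diffeomorphism of $(0,\infty)$. We call $V_n(\tau,x)=\min_y\{w(\tau,y)+xy\}$ a *regular solution*. It is smooth, equals $U_n$ at $\tau=0$, and satisfies
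$$h=\partial_\tau V_n=G_n(p,m)>0,\qquad p=x\,\partial_xV_n,\qquad q=p^2/m=-x^2\partial_{xx}V_n. \tag{12}$$
Along $V_n$, the quantities $D$ and $\beta$ are computed from $G_n$. From now on the constants in (4)–(6) are chosen to work for $G$ and all $G_n$.

**Lemma 1.** *Let $\gamma\in(0,1]$, with $\gamma=1$ allowed only for bounded $A$.*

*(a) There is $K=K(\Lambda,\gamma)$ with the following property. Let*
$$\varphi=c_0+c_1e^{K\tau}x^\gamma-c_2e^{-2\Lambda\tau}\big((M-x)^+\big)^3,$$
*where $c_1>0$, $c_2\ge0$, and $c_2=0$ if $\gamma=1$. If $U_n\le\varphi(0,\cdot)$, then $V_n\le\varphi$.*

*(b) If $U_n\to U$ locally uniformly and $U_n\le C(1+x^\gamma)$, then $(V_n)$ is locally bounded and locally equicontinuous on $[0,\infty)\times(0,\infty)$.*

*Proof.* (a) Let $\gamma<1$. By (4), $\partial_\tau V_n\le\Lambda(\partial_xV_n)^2/(-\partial_{xx}V_n)$. The cubic term of $\varphi$ satisfies the reverse inequality where it is nonzero. The power term satisfies it strictly if $K>\Lambda\gamma/(1-\gamma)$. Since $(y,s)\mapsto y^2/s$ is subadditive, $\varphi$ is a strict supersolution.

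On bounded time intervals, $V_n$ tends to $-\infty$ at $x=0$ and grows logarithmically at infinity. A positive supremum of $V_n-\varphi$ on a strip would therefore be attained at some $\tau>0$, which is impossible. For $\gamma=1$ argue in the same way with $\partial_\tau V_n\le\Lambda x\,\partial_xV_n$ and $K>\Lambda$.

(b) Part (a), the bound $V_n\ge U_n$ and concavity give local bounds for $V_n$ and $\partial_xV_n$. If $\gamma=1$, then $0\le h\le\Lambda p$ finishes the proof.

If $\gamma<1$, the conjugates $w_n$ are locally bounded and convex in $y$, and $0\le\partial_\tau w_n\le\Lambda y^2\partial_{yy}w_n$. So the nonnegative function $w_n(\tau+s,\cdot)-w_n(\tau,\cdot)$ has integral $O(s)$ over compact intervals. Being locally Lipschitz uniformly in $n$, it is locally $O(\sqrt s)$. Take $y=\partial_xV_n(\tau,x)$ and $\eta\in(0,1)$. Since $w_n$ decreases in $y$,
$$V_n(\tau+s,x)\le w_n(\tau+s,y+\eta)+x(y+\eta)\le V_n(\tau,x)+x\eta+C_\eta\sqrt s.$$
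This proves equicontinuity. ∎

We call $V$ a *candidate* for $U$ if it is a locally uniform limit on $[0,\infty)\times(0,\infty)$ of regular solutions with $n\to\infty$, if $V(0,\cdot)=U$, and if
$$\begin{gathered}U\le V\le U(\infty),\qquad V(\tau,x)<U(\infty)\ \text{ for }x<\bar x,\\ U\le c_0+c_1x^\gamma,\ c_1>0\ \Longrightarrow\ V\le c_0+c_1e^{K\tau}x^\gamma .\end{gathered} \tag{13}$$
A candidate is concave in $x$, nondecreasing in both variables, and strictly increasing in $x$ on $(0,\bar x)$. By concavity, for large $n$ the derivatives $\partial_xV_n$ are bounded above on compact subsets of $[0,\infty)\times(0,\infty)$. They are bounded away from zero on compact subsets of $[0,\infty)\times(0,\bar x)$. Any $c_0>U(0+)$ can be used in (13) with a suitable $c_1$, so
$$\lim_{x\downarrow0}\sup_{\tau\le T}V(\tau,x)=U(0+). \tag{14}$$

**Lemma 2.** *If $U(\infty)<\infty$, a candidate exists.*

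*Proof.* Mollify $U$ in the variable $\log x$ at scale $1/n$ and add $n^{-1}\log x$. Keep this function on $[1/n,n]$. Outside, continue its relative risk aversion as a smooth positive function equal to $1$ off $[1/(2n),2n]$. This defines regular utilities $U_n\to U$.

For $x\ge n$ we have $xU_n'(x)\le2nU_n'(n)$, and $nU_n'(n)\le2(U_n(n)-U_n(n/2))\to0$. Hence
$$U_n\le U(\infty)+o(1)(1+\log^+x).$$
By Lemma 1(b), a subsequence of $(V_n)$ converges to some $V\ge U$ with $V(0,\cdot)=U$.

Let $\varphi$ be as in Lemma 1(a), with $U\le\varphi(0,\cdot)$, and let $\varepsilon>0$. Then $U_n\le\varphi(0,\cdot)+\varepsilon$ for large $n$. Indeed, use monotonicity near $0$, uniform convergence on compact sets, and the logarithmic bound near infinity. Therefore $V\le\varphi$, which gives the implication in (13).

Next take the exponent $\frac12$, any $M\in(0,\bar x)$, $c_0=U(\infty)$ and $c_2M^3=U(\infty)-U(M)$. Letting $c_1\downarrow0$ gives the rest of (13). ∎

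### A.3 Interior estimates

Let $V=\lim V_n$ be a candidate, and fix $\tau_0>0$ and $x_0\in(0,\bar x)$. All estimates in this appendix are uniform in large $n$, and we omit $n$ from the derived quantities.

**Lemma 3.** *If $\gamma<1$, then $R\ge c>0$ on a neighbourhood of $(\tau_0,x_0)$.*

*Proof.* Put
$$y=\partial_xV_n,\qquad u=-\log y,\qquad k=u_x=R/x>0,\qquad E=x^2D,\qquad \delta=\partial_pG_n .$$
Then $p=xy$, $m=y/k$ and $\partial_mG_n=Ek^2$. Differentiating (12) in $x$ and using (4), we obtain
$$u_\tau=E(u_{xx}+k^2)+\delta(xk-1),\qquad 0\le\delta x\le\Lambda\sqrt E. \tag{15}$$

*Step 1: the barrier.* There is a finite $l_0\in(x_0,\bar x]$ such that $V(\tau_0,\cdot)$ is affine on no neighbourhood of $l_0$. If $\bar x<\infty$, take $l_0=\bar x$. Otherwise such a point exists because $V(\tau_0,\cdot)$ is strictly increasing and $o(x)$.

Fix a compact interval $I_0\subset(0,l_0)$ with $x_0$ in its interior. For small $\eta\in(0,l_0)$ there is a smooth function $\chi_0$ with
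$$\chi_0=\eta\ \text{ off }I_0,\qquad \chi_0(x_0)<0,\qquad |\chi_0'|\le\tfrac1{100}.$$
Set $l=l_0+\eta/2$. There are $c_*>0$ and times $0<\tau_1<\tau_0<\tau_2$ such that, for large $n$,
$$u(\tau,l)-u(\tau,l-\eta)\ge c_*\qquad(\tau_1\le\tau\le\tau_2). \tag{16}$$
Otherwise the ratio of the two slopes would tend to $1$ along a sequence $(n,\tau)\to(\infty,\tau_0)$, and $V(\tau_0,\cdot)$ would be affine on $[l-\eta,l]$.

Let $\chi(\tau,x)=\chi_0(x)+\chi_1(\tau)$, where $\chi_1\ge0$ is smooth, vanishes near $\tau_0$, and is so large at $\tau_1$ that $\chi(\tau_1,\cdot)\ge l$. For $\tau\in[\tau_1,\tau_2]$ and $0<x_1\le x_2\le l$ define
$$s=x_2-x_1,\qquad \lambda=e^{N\chi(\tau,x_2)},\qquad Z=\varepsilon e^{Ns},\qquad \phi=\varepsilon\big(e^{Ns}-1-Ns\lambda\big).$$
We first choose $N$ large and then $\varepsilon$ small, both independently of $n$. In particular $NZ$ will be as small as we wish. We claim that
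$$\Xi:=u(\tau,x_2)-u(\tau,x_1)-\phi\ge0. \tag{17}$$
Dividing by $s$ and letting $s\downarrow0$ then gives $k\ge\varepsilon N(1-e^{N\chi})$. This proves the lemma, since $\chi<0$ near $(\tau_0,x_0)$.

*Step 2: location of a negative minimum.* Subscripts $1$ and $2$ denote evaluation at $x_1$ and $x_2$. Wherever $\Xi<0$ we have $\phi>u_2-u_1\ge0$, and so $s>0$. The elementary inequality $(e^\sigma-1)/\sigma\le e^\sigma/(1+\sigma/2)$ for $\sigma>0$ then gives
$$Ns\lambda\le e^{Ns},\qquad \lambda(1+Ns/2)\le e^{Ns},\qquad s>\chi(\tau,x_2). \tag{18}$$
Thus $\tau>\tau_1$, and either $x_2\in I_0$ or $s>\eta$. By (16), $x_2<l$ when $\varepsilon$ is small. Moreover
$$x_2\ge\min\{\eta,\min I_0\},\qquad x_1\le\max\{l-\eta,\max I_0\}<\bar x .$$
So $y_2$ is bounded above and $y_1$ is bounded away from zero. For small $\varepsilon$ we also have $y_2\ge y_1e^{-\phi}\ge y_1/2$. Hence $p_2$ lies in a compact set $I\subset(0,\infty)$ that does not depend on $n$, $N$ or $\varepsilon$.

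For fixed $n$, $u(\tau,x_1)\to-\infty$ as $x_1\downarrow0$, uniformly in $\tau$. If (17) fails, $\Xi$ therefore attains a negative minimum at a point with $\tau>\tau_1$ and $0<x_1<x_2<l$. We work at that point.

*Step 3: derivatives at the minimum.* The first-order conditions are
$$k_1=\varepsilon N(e^{Ns}-\lambda),\qquad k_2=k_1-\varepsilon N^2s\lambda\chi_0'.$$
By (18), $\varepsilon N^2s\lambda/2\le k_1\le NZ$. Consequently
$$|k_2-k_1|\le\min\Big\{\frac{k_1}{50},\ \frac{N^2Zs}{100}\Big\},\qquad k_2\le2NZ,\qquad k_1^2,\,k_2^2\le2k_1k_2. \tag{19}$$
The second-order conditions and (18) give $-u_{xx}(\tau,x_1)\ge N^2Z$ and, for large $N$,
$$u_{xx}(\tau,x_2)\ge N^2Z\big(1-2|\chi_0'|-|\chi_0'|^2-|\chi_0''|/N\big)\ge\tfrac12N^2Z.$$
Also $\partial_\tau(u_2-u_1)\le\phi_\tau\le NZ\|\chi_1'\|_\infty$. Substituting in (15) and dropping nonnegative terms, we find
$$NZ\|\chi_1'\|_\infty\ge\tfrac12(E_1+E_2)N^2Z-E_1k_1^2-\delta_1x_1k_1-(\delta_2-\delta_1). \tag{20}$$
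We may assume $Z\le\frac1{400}$. Then
$$E_1k_1^2\le\tfrac1{400}E_1N^2Z,\qquad \delta_1x_1k_1\le\Lambda\sqrt{E_1}\,NZ\le\tfrac1{16}E_1N^2Z+4\Lambda^2Z.$$

*Step 4: the last term of (20).* The function $\partial_pG_n$ has no modulus of continuity uniform in $n$. We use instead the monotonicity of the gradient of the concave function $G_n$, which gives
$$(\delta_2-\delta_1)(p_2-p_1)\le(E_1k_1^2+E_2k_2^2)\,|m_1-m_2|.$$
For small $\varepsilon$ we have $0\le y_1/y_2-1\le2\phi\le2NZs$. Hence
$$p_2-p_1=y_2\big(s-x_1(y_1/y_2-1)\big)\ge\tfrac12y_2s,$$
and, by (19),
$$|m_1-m_2|\le\frac{y_2}{k_1k_2}\Big[\Big(\frac{y_1}{y_2}-1\Big)k_2+|k_2-k_1|\Big]\le\frac{y_2sN^2Z}{k_1k_2}\Big(4Z+\frac1{100}\Big)\le\frac{y_2sN^2Z}{50\,k_1k_2}.$$
Therefore $\delta_2-\delta_1\le\frac2{25}(E_1+E_2)N^2Z$. Inequality (20) now gives
$$\tfrac14E_2N^2\le4\Lambda^2+N\|\chi_1'\|_\infty .$$
But $p_2\in I$, $x_2$ is bounded away from zero, and $R_2=x_2k_2\le1$ for small $\varepsilon$. By (5), $E_2$ has a positive lower bound independent of $n$, $N$ and $\varepsilon$. For large $N$ this is a contradiction, and (17) follows. ∎

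**Lemma 4.** *On a neighbourhood of $(\tau_0,x_0)$ we have $h\ge c>0$, $R\le C$ and $c\le D\le C$.*

*Proof.* On compact subsets of $(0,\infty)\times(0,\bar x)$ the function $D$ is bounded. This follows from (6) if $A$ is bounded, and from Lemma 3 and $R^2D\le\Lambda$ otherwise. By (4) and (5), on such sets
$$c\le(1+R)^2D\le C,\qquad 0\le\beta\le C. \tag{21}$$
Let $z=\log x$. Then $p=\partial_zV_n$ and $q=p-p_z$. Differentiating (12) shows that both $p$ and $h$ are annihilated by
$$\mathcal L=-\partial_\tau+D\,\partial_{zz}+(\beta-D)\,\partial_z .$$
Introduce the coordinate
$$\xi=\log x-\log\partial_xV_n=2z-\log p.$$
Since $p_z=p(1-R)$ and $\mathcal Lp=0$, we have $\xi_z=1+R\ge1$ and $\mathcal L\xi=2(\beta-D)+D(1-R)^2$. As a function of $(\tau,\xi)$, $h$ therefore solves
$$h_\tau=(1+R)^2D\,h_{\xi\xi}+\big[2(\beta-D)+D(1-R)^2\big]h_\xi . \tag{22}$$
By (21), this equation is uniformly parabolic with bounded coefficients, however large $R$ may be.

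Choose $z_1<z_2<\log x_0<z_3<z_4<\log\bar x$ such that $V(\tau_0,\cdot)$ is differentiable at each $e^{z_i}$. By concavity, $\xi(\tau,z_i)$ converges as $(n,\tau)\to(\infty,\tau_0)$. The four limits are strictly increasing because $\xi_z\ge1$. So there are fixed bounded intervals $\mathcal J'\Subset\mathcal J$ and $(\tau_1,\tau_2)\ni\tau_0$, with $\tau_1>0$, such that for large $n$
$$\xi(\tau,[z_2,z_3])\subset\mathcal J',\qquad \mathcal J\subset\xi(\tau,[z_1,z_4])\qquad(\tau_1<\tau<\tau_2).$$

Fix $\tau'\in(\tau_1,\tau_0)$. At time $\tau'$ we have $\int_{z_2}^{z_3}(1+R)\,dz\le|\mathcal J'|$. Hence $R\le C$ at some point of $[z_2,z_3]$, and there $h\ge c$ by (5). Applying (H) to (22) gives $h\ge c'>0$ on a fixed neighbourhood of $(\tau_0,x_0)$. Finally, $h\le\Lambda m=\Lambda p/R$ bounds $R$ above, and then (21) bounds $D$ below. ∎

**Lemma 5.** *On $(0,\infty)\times(0,\bar x)$, a candidate $V$ is $C^{1,2}$ and solves $V_\tau=H(xV_x,-x^2V_{xx})$, with $V_x>0$ and $V_\tau>0$. The functions $V_\tau$ and $V_{xx}$ are locally Lipschitz in $x$ and $\frac12$-Hölder in $\tau$. If $\gamma<1$, then $V_{xx}<0$.*

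*Proof.* By Lemma 4, $\mathcal L$ is locally uniformly parabolic with bounded coefficients, and $h\le\Lambda p\sqrt D$ is locally bounded. By (K), $h$ is locally Lipschitz in $z$ and $\frac12$-Hölder in $\tau$, uniformly in $n$.

The function $p_z=p(1-R)$ is bounded, so the identity $h_z=\beta p_z-Dq_z$ bounds $q_z$. Thus $p_\tau=h_z$ and $p_{zz}=p_z-q_z$ are bounded. Comparing $p_z$ with a difference quotient of step $|\tau-\tau'|^{1/2}$ shows that $p_z$, and hence $q$, is $\frac12$-Hölder in $\tau$.

By the Arzelà–Ascoli theorem, $V_n\to V$ locally in $C^{1,2}$, and these bounds pass to the limit. The number $G_n(p,m)$ is an average of values $H(p',q')$ with $p'/p$ and $q'/q$ tending to $1$. The equation passes to the limit by continuity of $H$. Here the limit of $q$ can vanish only if $\gamma=1$, in which case $A$ is bounded. The strict signs follow from (13) and Lemmas 3 and 4. ∎

### A.4 Verification

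**Lemma 6.** *Let $V$ be a candidate and $\rho$ a stopping time with values in $[t,T]$. The upper and lower values of the game with payoff*
$$\mathbb E\Big[\int_t^\rho F(\theta_s)\,ds+V(T-\rho,X_\rho)\Big]$$
*are at most $V(T-t,x)$. If $U(\infty)<\infty$, both equal $V(T-t,x)$.*

*Proof.* For $\varphi\in C^{1,2}$ write
$$\mathcal G^{a,\theta}\varphi=-\varphi_\tau+f(a,\theta;x\varphi_x,-x^2\varphi_{xx}).$$
By Itô's formula, this is the drift of $\varphi(T-s,X_s)+\int_t^sF(\theta_{s'})\,ds'$.

*Step 1: switching rules.* We use piecewise constant feedback, in the manner of Krasovskii and Subbotin (1988) and Sîrbu (2014). Cover a compact rectangle by finitely many compact sets $K_j$. Let each $K_j$ lie in a relatively open set $O_j$, and attach to it a control value. The rule selects the first $j$ with $(T-s,X_s)\in K_j$, holds that value until the state leaves $O_j$, and then selects again. When the state reaches a prescribed closed part of the boundary, the rule switches for good to a constant. A continuous path causes only finitely many switches, so the rule defines a strategy.

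The rule can also be played against a strategy of the opponent. Suppose that the control is constructed up to the $i$-th switch. Continue it with the value selected there, compute the opponent's reply, and read off the next switching time. By Definition 2, later changes do not alter the reply before that time. Extend the resulting control by a constant after the limit of the switching times. It is bounded, so the reply is admissible and wealth is continuous. Hence there are only finitely many switches.

It follows that a payoff bound guaranteed by a rule against all opposing controls holds for both the upper and the lower value.

*Step 2: the market.* Let $\varepsilon>0$ and $\varphi(\tau,x)=V(\tau+\varepsilon,x+\varepsilon)$. Then $\varphi\ge V$ and $\varphi\ge U(\varepsilon)$. Fix a point with $\tau\ge0$ and $0\le x<\bar x-\varepsilon$. Let $\hat\theta$ be the market's saddle control for $V$ at $(\tau+\varepsilon,x+\varepsilon)$. Since $ax/(x+\varepsilon)\in A$ for $a\in A$,
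$$\sup_{a\in A}\mathcal G^{a,\hat\theta}\varphi(\tau,x)\le\sup_{a\in A}\mathcal G^{a,\hat\theta}V(\tau+\varepsilon,x+\varepsilon).$$
The right side vanishes at the chosen point. It is at most $\varepsilon$ nearby, by (11) if $\gamma<1$ and by compactness of $A$ otherwise. We thus obtain a rule with drift at most $\varepsilon$ on $[0,T]\times[0,M-\varepsilon]$, for any $M\in(\varepsilon,\bar x)$.

If $U(\infty)<\infty$, choose $M$ with $U(M)\ge U(\infty)-\varepsilon$, and switch to $\theta_0$ as soon as $X+\varepsilon\ge M$. At that moment $\varphi\ge U(\infty)-\varepsilon$, and the remaining payoff is at most $U(\infty)$. Localization and Fatou's lemma bound the total payoff by $\varphi(T-t,x)+\varepsilon(T+1)$.

If $U(\infty)=\infty$, use a locally finite cover of $[0,T]\times[0,\infty)$. The rules stopped when wealth reaches $M$ are consistent as $M$ increases. By Fatou's lemma, for large $M$,
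$$\big(U(M)-U(\varepsilon)\big)\,\mathbb P(X\text{ reaches }M)\le\varphi(T-t,x)+\varepsilon T-U(\varepsilon).$$
So the unstopped rule produces a control with bounded paths, against any control or strategy. Fatou's lemma gives the same payoff bound. Letting $\varepsilon\downarrow0$ proves the first assertion.

*Step 3: the investor.* Let $U(\infty)<\infty$. We may assume $t<T$ and $x<\bar x$, since otherwise holding cash suffices. Let $0<\varepsilon<x$. Using (14), the inequality $U(0+)<U(\varepsilon)$, and continuity, choose successively $M\in(x,\bar x)$, $\eta\in(0,x-\varepsilon)$ and $\tau_*\in(0,T-t)$ with
$$U(M)\ge U(\infty)-\varepsilon,\qquad \sup_{\tau\le T}V(\tau,\eta)\le U(\varepsilon),\qquad V(\tau_*,\cdot)\le U+\varepsilon\ \text{ on }[\eta,M].$$
On $[\tau_*,T]\times[\eta+\varepsilon,M+\varepsilon]$ let $\varphi(\tau,x')=V(\tau,x'-\varepsilon)\le V(\tau,x')$. Then $\varphi\le U+\varepsilon$ on both lateral sides and at $\tau=\tau_*$.

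Fix a point $(\tau,x')$ of this rectangle. Let $\hat a$ be the investor's saddle control for $V$ at $(\tau,x'-\varepsilon)$, and put $a=\hat a(x'-\varepsilon)/x'\in A$. Then $\mathcal G^{a,\theta}\varphi\ge0$ at that point for all $\theta$. Since $\varphi_{xx}\le0$, for $\nu\in(0,1)$ we get
$$\mathcal G^{(1-\nu)a,\theta}\varphi\ge\nu F(\theta)-\nu\varphi_\tau .$$
Choose $\nu$ with $\nu\varphi_\tau\le\varepsilon/2$. Moving the point changes the left side by $o(1)(1+|\theta|)$. A convex function with compact sublevel sets satisfies $|\theta|\le C(1+F(\theta))$, so this error is absorbed. Thus $\mathcal G^{(1-\nu)a,\theta}\varphi\ge-\varepsilon$ on a neighbourhood of the point, for all $\theta\in\Theta$.

Follow the corresponding rule until the state reaches a lateral side or $\tau=\tau_*$, and hold cash afterwards. The function $\varphi$ is bounded, $F\ge0$, and $V\ge U$. Localization, with bounded and monotone convergence, shows that the payoff is at least $\varphi(T-t,x)-\varepsilon(T+1)$. Let $\varepsilon\downarrow0$. ∎

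### A.5 Proof of Theorems 1 and 2

Suppose first that (N) fails. There is a constant control $\theta$ with $F(\theta)=0$ and $a\cdot b\le0$ on $A$. Under it every wealth process is a supermartingale, so $\mathbb E\,U(X_\rho)\le U(x)$ by Jensen's inequality. Holding cash guarantees $U(x)$. This proves Theorem 1 with $v=U$.

Now assume (N). If $U(\infty)<\infty$, take the candidate $V$ of Lemma 2. Lemma 6 with $\rho=T$ gives $\underline v(t,x)=\bar v(t,x)=V(T-t,x)$. With general $\rho$ it gives the DPP. Theorem 2 follows from Lemma 5 and Proposition 1.

If $U(\infty)=\infty$, set $U^j=j(1-e^{-U/j})$. These utilities satisfy Assumption 2, are bounded above, and increase to $U$. Their candidates $V^j$ are the values of the corresponding games, for every horizon. Hence they increase to a function $V$, which is finite and inherits (13).

For each $j$ choose a regular solution, of index at least $j$, within $1/j$ of $V^j$ on $[0,j]\times[1/j,j]$. As in the proof of Lemma 2, its initial datum can be taken below $C(1+x^\gamma)$ with $C$ independent of $j$. These solutions converge pointwise to $V$, and locally uniformly by Lemma 1(b). So $V$ is a candidate for $U$.

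By Lemma 6, both values of the game stopped at $\rho$ are at most $V(T-t,x)$. Since $V\ge V^j$, the same lemma applied to $U^j$ shows that they are at least $V^j(T-t,x)$. Letting $j\to\infty$ proves Theorem 1. Theorem 2 follows again from Lemma 5 and Proposition 1. ∎

### A.6 Proof of Theorem 3

The value satisfies (9) by (13) and (14), and it solves (8) by Theorem 2. Let $u$ be another such function, written in the variable $\tau=T-t$.

We use two properties of $H$ on $(0,\infty)^2$. First, $H(\lambda p,\lambda^2q)=G(\lambda p,m)$ is nondecreasing in $\lambda>0$. Second, (4) gives $\beta p'-Dq'\le\Lambda^2p'^2/(4q')$ for $p',q'>0$. Integrating along almost every segment of direction $(p',q')$ and using continuity, we get
$$H(p+p',q+q')\le H(p,q)+\frac{\Lambda^2p'^2}{4q'}.$$

*Upper bound.* Fix $\gamma'\in(\gamma,1)$ and $K'>\Lambda^2\gamma'/(4(1-\gamma'))$. Let
$$\varphi=V(\tau,x+\varepsilon)+\varepsilon e^{K'\tau}x^{\gamma'}+\frac{\varepsilon}{T-\tau}.$$
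By the two properties, $\varphi_\tau>H(x\varphi_x,-x^2\varphi_{xx})$ wherever $\tau>0$ and $x+\varepsilon<\bar x$. By (9), $u-\varphi$ is negative at $\tau=0$, near $\tau=T$, near $x=0$, for large $x$, and for $x+\varepsilon\ge\bar x$. A positive maximum would thus be attained where $\varphi$ is a strict classical supersolution. This contradicts the subsolution property of $u$. Letting $\varepsilon\downarrow0$ gives $u\le V$.

*Lower bound.* Let $\widetilde V=V$ if $U(\infty)<\infty$, and $\widetilde V=V^j$ otherwise. For $x>\varepsilon$ put
$$\varphi=\widetilde V(\tau,x-\varepsilon)-\frac{\varepsilon}{T-\tau}.$$
By the first property, $\varphi_\tau<H(x\varphi_x,-x^2\varphi_{xx})$ for $\tau>0$ and $\varepsilon<x<\bar x$. We have $u\ge U$, and $\widetilde V$ is bounded above by a finite constant that does not exceed $U(\infty)$. Together with (14), this shows that $\varphi-u$ is negative at $\tau=0$, near $\tau=T$, near $x=\varepsilon$, for large $x$, and for $x\ge\bar x$. A positive maximum would contradict the supersolution property of $u$. Letting $\varepsilon\downarrow0$, and then $j\to\infty$ if necessary, gives $u\ge V$. ∎
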